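\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}\,}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cip}{\stackrel{\mathcal{P}}{\longrightarrow}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\Large\textbf{Short Proofs of the Limit Theorems for\\ Random Linear Modulation}}
\author{Claude}
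\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $Y_n=\Xi_n'X_n$, where $X_n$ is a high-dimensional random vector and $\Xi_n$ is an independent, spherically symmetric modulator. Bagyan and Richards stated three limit theorems for $Y_n|\Xi_n$, concerning weak convergence, the moments of the density function, and the moments of the distribution function. We prove the first and third in a few lines each, the third under fewer hypotheses and uniformly over all Borel sets. The density theorem is false as stated, as a mixture of two normal distributions shows. We prove that its conclusion holds if and only if the mean inverse square root of a Gram determinant converges to its natural limit. The proof rests on Fatou's lemma and one elementary inequality for normal densities, and it gives uniform convergence and a rate at the same time.
\end{abstract}

\section{Introduction and motivation}

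In random linear modulation, a data vector $X_n\in\R^{d_n}$ is observed through the projection $Y_n=\Xi_n'X_n$ along an independent random vector $\Xi_n$. Since the work of \citet{Sudakov} and \citet{DF}, it has been known that such projections are typically close to normal when $d_n$ is large. \citet{BR}, cited below as BR, studied spherically symmetric modulators. Their principal results describe the limits of the conditional law (Theorem 2.1), of the moments of the conditional density (Theorem 4.3, with a rate in Theorem 4.5), and of the moments of the conditional distribution function (Theorem 5.1). Our purpose is to give simpler proofs of these results.

One qualification is essential. BR's Theorem 4.3 cannot be proved as printed, because it has counterexamples. We prove it in every case in which its conclusion is true, and we identify those cases by a single condition. Their Theorems 2.1 and 5.1 are proved at full strength.

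Among earlier methods, the closest to ours is that of \citet{DZ}. Following \citet{Hoeffding}, they project independent copies of $X_n$ along the same directions and note that, given the copies, the projections are normal with a Gram matrix as covariance; see also \citet{WT}. We use this idea throughout. For laws and distribution functions, all that we add to it is to measure the error in total variation.

Independent copies were applied to densities of projections by \citet{HL}, \citet{Leeb}, and \citet{Reeves}. The moment formula of Lemma \ref{lem_moment} appears in BR, where it is derived by interchanging Fourier transforms and expectations, and formulas of the same kind are classical for Gaussian local times \citep{GH}. Our contributions are a direct proof of that formula and the inequality of Lemma \ref{lem_normal}, which applies the argument of \citet{Scheffe} to characteristic functions. These two lemmas replace the Fourier interchanges, the determinantal inequalities, the matrix mean-value theorem, and the convexity theorem of Lieb that are used in BR.

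In Section \ref{sec_weak} we treat weak convergence. Section \ref{sec_pdf} contains the density theorem, and Section \ref{sec_cdf} the theorem on distribution functions. In Section \ref{sec_examples} we give the counterexamples and verify the corrected condition for standard distributions, and Section \ref{sec_conclusion} has concluding remarks. No result of BR is used in any proof.

\section{Weak convergence of $Y_n|\Xi_n$}
\label{sec_weak}

\subsection{Regularity conditions and weak convergence results}

Let $d_n\to\infty$, and let $X_{n,1},X_{n,2},\ldots$ be independent copies of $X_n\in\R^{d_n}$. The following two conditions are in force throughout:
\begin{itemize}
\item[(C.1)] $\|X_n\|^2\cip\sigma^2$, where $\sigma>0$.
\item[(C.2)] $X_{n,1}'X_{n,2}\cip0$.
\end{itemize}
For the Gram matrices $A_{n,j}=(X_{n,r}'X_{n,s})_{r,s=1}^j$, they say that
\begin{equation}
\label{eq_gram}
A_{n,j}\cip\sigma^2I_j\qquad\text{for each fixed } j.
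\end{equation}

The modulator $\Xi_n$ is independent of the data and has characteristic function $\psi(\|u\|^2)$, $u\in\R^{d_n}$, with the same $\psi$ for all $n$. The theorem of \citet{Schoenberg} states that if $\psi(\|u\|^2)$ is a characteristic function in arbitrarily high dimensions, then $\psi(t^2)=\E\exp(-t^2V^2/2)$ for some random variable $V\ge0$. This is how the variable $V$ in BR's statements is defined. We may therefore take
$$
\Xi_n=VZ_n,\qquad Z_n\sim\cN_{d_n}(0,I_{d_n}),
$$
with $V$, $Z_n$, and the data mutually independent. The standard normal case is $V=1$.

All the proofs compare two descriptions of the vector $(\Xi_n'X_{n,1},\ldots,\Xi_n'X_{n,j})'$:
\begin{itemize}
\item[(a)] Given $\Xi_n$, its components are independent, each with the law of $Y_n|\Xi_n$.
\item[(b)] Given $V,X_{n,1},\ldots,X_{n,j}$, it is a linear image of $Z_n$, with law $\cN_j(0,V^2A_{n,j})$.
\end{itemize}

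Let $\TV(P,Q)$ be the supremum of $|\int g\dd P-\int g\dd Q|$ over Borel functions $g$ with values in $[0,1]$, and define
$$
\tau_{n,j}=\E\TV\big(\cN_j(0,A_{n,j}),\cN_j(0,\sigma^2I_j)\big).
$$

\begin{lemma}
\label{lem_tau}
For each $j$, $\tau_{n,j}\to0$ as $n\to\infty$.
\end{lemma}

The next result contains BR's Theorem 2.1.

\begin{theorem}
\label{thm_weak}
Let $\Xi_{n,1},\ldots,\Xi_{n,l}$ be independent $\cN_{d_n}(0,I_{d_n})$ vectors, independent of the data. Let $\cY_n$ be the $l\times k$ matrix $(\Xi_{n,i}'X_{n,r})$, and let $\cZ$ be an $l\times k$ matrix of independent $\cN_1(0,\sigma^2)$ variables. For every Borel function $g:\R^{l\times k}\to[0,1]$,
\begin{equation}
\label{eq_weak}
\E\big(\E[g(\cY_n)\mid\Xi_{n,1},\ldots,\Xi_{n,l}]-\E g(\cZ)\big)^2\le3l\,\tau_{n,2k}.
\end{equation}
In particular, $\cY_n|(\Xi_{n,1},\ldots,\Xi_{n,l})$ converges weakly in probability to the law of $\cZ$.
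\end{theorem}

\subsection{Proofs}

\begin{proof}[Proof of Lemma \ref{lem_tau}]
As $A\to\sigma^2I_j$, the density of $\cN_j(0,A)$ converges pointwise to that of $\cN_j(0,\sigma^2I_j)$. By Scheff\'e's lemma, the laws converge in total variation. Now apply \eqref{eq_gram} and bounded convergence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_weak}]
Form $\widetilde\cY_n$ from the same modulators and $X_{n,k+1},\ldots,X_{n,2k}$. Given the data, the $l$ rows of $(\cY_n,\widetilde\cY_n)$ are independent $\cN_{2k}(0,A_{n,2k})$ vectors. Since $\TV$ is subadditive over products, the law of $(\cY_n,\widetilde\cY_n)$ is within $l\tau_{n,2k}$ of the law of two independent copies of $\cZ$.

Let $M$ be the conditional expectation in \eqref{eq_weak}, and let $m=\E g(\cZ)$. Then $\E M=\E g(\cY_n)$ and, by conditional independence, $\E M^2=\E[g(\cY_n)g(\widetilde\cY_n)]$. Therefore
$$
\E(M-m)^2=(\E M^2-m^2)-2m(\E M-m)\le3l\,\tau_{n,2k}.
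$$
The last assertion follows from Lemma \ref{lem_tau}, because every bounded continuous real function is an affine function of one with values in $[0,1]$.
\end{proof}

\section{The probability density function of $Y_n|\Xi_n$}
\label{sec_pdf}

\subsection{Preliminary remarks and two lemmas}

Fix $k\ge1$, and discard finitely many $n$ so that $d_n>k$. In this section we assume that $X_n$ has a Lebesgue density, that $\E V^{-k}<\infty$, and that the characteristic function of $X_n$ satisfies
\begin{equation}
\label{eq_integrable}
\int_{-\infty}^\infty|\varphi_{X_n}(t\theta)|\dd t<\infty\quad\text{for almost every unit vector }\theta.
\end{equation}
These assumptions are implied by those of BR, who require a continuous density and $\E V^{-d_n}<\infty$. By \eqref{eq_integrable} and Fourier inversion, $Y_n|\Xi_n$ almost surely has a continuous density, which we denote by $f_n$. This is our only use of \eqref{eq_integrable}.

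We write $\phi_\Sigma$ for the centered normal density with covariance $\Sigma$, $\one_j$ for $(1,\ldots,1)'\in\R^j$, and $\|\cdot\|$ for the Frobenius norm of a matrix. A vector with a density almost surely avoids any given proper subspace, so $A_{n,j}$ is almost surely nonsingular for $j\le k$.

\begin{lemma}
\label{lem_moment}
Let $1\le j\le k$ and $y\in\R$. If $\E(\det A_{n,j})^{-1/2}<\infty$, or if $y=0$, then
\begin{equation}
\label{eq_moment}
\E[f_n(y)^j]=\E\phi_{V^2A_{n,j}}(y\one_j),
\end{equation}
where infinite values are allowed.
\end{lemma}

\begin{lemma}
\label{lem_normal}
For every positive definite $j\times j$ matrix $A$,
$$
(2\pi)^{j/2}\sup_{u\in\R^j}|\phi_A(u)-\phi_{I_j}(u)|\le(\det A)^{-1/2}-1+\min\{2,\sqrt j\,\|A-I_j\|\}.
$$
\end{lemma}

The term $(\det A)^{-1/2}-1$ carries no absolute value. When $A$ is random, therefore, only the mean of $(\det A)^{-1/2}$ enters the bound.

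\subsection{Convergence properties of the density function}

The remaining hypothesis of BR's Theorem 4.3 is
\begin{itemize}
\item[(C.3)] $\E(\det A_{n_0,k})^{-1/2}<\infty$ for some $n_0$.
\end{itemize}
This restricts only one term of the sequence, and Example \ref{ex_origin} shows that it is not sufficient. The correct condition is
\begin{itemize}
\item[(C.3$^*$)] $\E(\det A_{n,k})^{-1/2}\to\sigma^{-k}$ as $n\to\infty$.
\end{itemize}
To state the main result, define
\begin{align*}
\Delta_{n,j}(y)&=\E[f_n(y)^j]-\E[\phi_{\sigma^2V^2}(y)^j],
& b_j&=(2\pi\sigma^2)^{-j/2}\,\E V^{-j},\\
\delta_{n,j}&=\sigma^j\,\E(\det A_{n,j})^{-1/2}-1,
& \rho_{n,j}&=\E\min\{2,\sqrt j\,\|\sigma^{-2}A_{n,j}-I_j\|\}.
\end{align*}
By \eqref{eq_gram} and bounded convergence, $\rho_{n,j}\to0$.

\begin{theorem}
\label{thm_pdf}
For all $n$ and $1\le j\le k$,
\begin{equation}
\label{eq_main}
\Delta_{n,j}(0)=b_j\,\delta_{n,j}
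\qquad\text{and}\qquad
\sup_{y\in\R}|\Delta_{n,j}(y)|\le b_j\,(\delta_{n,j}+\rho_{n,j}).
\end{equation}
Moreover, the following are equivalent:
\begin{itemize}
\item[\rm(i)] $\Delta_{n,j}(y)\to0$ for all $y\in\R$ and $j=1,\ldots,k$.
\item[\rm(ii)] $\sup_y|\Delta_{n,j}(y)|\to0$ for $j=1,\ldots,k$.
\item[\rm(iii)] Condition {\rm(C.3$^*$)} holds.
\end{itemize}
\end{theorem}

Statement (i) is the conclusion of BR's Theorem 4.3. Also,
$$
\rho_{n,j}\le\sqrt j\,\sigma^{-2}\big[\E\|A_{n,j}-\sigma^2I_j\|^2\big]^{1/2},
$$
so \eqref{eq_main} gives a rate of the form stated in their Theorem 4.5, plus the term $b_j\delta_{n,j}$. That term is the exact error at $y=0$, and Example \ref{ex_origin} shows that it cannot be omitted.

The corrected form of their Corollary 4.4 is next. It is uniform in $y$, and the range $p<2\lfloor k/2\rfloor$ is enlarged to $p\le k$.

\begin{corollary}
\label{cor_pdf}
If $V=1$, $k\ge2$, and {\rm(C.3$^*$)} holds, then $\sup_y\E|f_n(y)-\phi_{\sigma^2}(y)|^p\to0$ for $0<p\le k$.
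\end{corollary}

\subsection{Proofs}

\begin{proof}[Proof of Lemma \ref{lem_moment}]
We omit the index $n$, write $A=A_{n,j}$, and let $h\downarrow0$ along a sequence. For a Borel set $K\subseteq\R^d$, let $J_K$ be the indicator of the event $\{X_1,\ldots,X_j\in K\}$, and put
$$
M_h(K)=h^{-1}\,\P(X\in K,\ y<\Xi'X\le y+h\mid\Xi).
$$
Then $M_h(K)\le M_h(\R^d)\to f(y)$ almost surely. Conditioning as in (a) and as in (b) gives
\begin{equation}
\label{eq_box}
\E[M_h(K)^j]=\E\Big[J_K\,h^{-j}\int_{(y,y+h]^j}\phi_{V^2A}(u)\dd u\Big].
\end{equation}
The average over the cube tends to $\phi_{V^2A}(y\one_j)$ and is at most $(2\pi)^{-j/2}V^{-j}(\det A)^{-1/2}$.

Suppose that $\E(\det A)^{-1/2}<\infty$, and take $K=\R^d$. Fatou's lemma on the left of \eqref{eq_box} and dominated convergence on the right prove ``$\le$'' in \eqref{eq_moment}. If instead $\E(\det A)^{-1/2}=\infty$ and $y=0$, then ``$\le$'' is trivial, because the right-hand side of \eqref{eq_moment} is infinite.

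To prove ``$\ge$'', let $q$ be the density of $X$ and take $K=\{x:\|x\|\le m,\ q(x)\le m\}$. A slab of width $h/\|\Xi\|$ meets $K$ in a set of volume at most $(2m)^{d-1}h/\|\Xi\|$, so $M_h(K)\le m(2m)^{d-1}/\|\Xi\|$. This bound has a finite $j$th moment, since $\E V^{-j}<\infty$ and $j<d$. The reverse Fatou lemma, followed by Fatou's lemma on the right of \eqref{eq_box}, gives
$$
\E[f(y)^j]\ge\limsup_{h\downarrow0}\E[M_h(K)^j]\ge\E[J_K\,\phi_{V^2A}(y\one_j)].
$$
Now let $m\to\infty$ and apply monotone convergence.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_normal}]
Let $\alpha(w)=e^{-w'Aw/2}$ and $\beta(w)=e^{-w'w/2}$. As in BR, we begin with Fourier inversion. For every $u$,
$$
(2\pi)^j|\phi_A(u)-\phi_{I_j}(u)|\le\int|\alpha-\beta|=\int(\alpha-\beta)+2\int(\beta-\alpha)_+ .
$$
The first term on the right equals $(2\pi)^{j/2}[(\det A)^{-1/2}-1]$. Since $1-e^{-t}\le\min\{1,|t|\}$ for real $t$, we have $2(\beta-\alpha)_+\le\beta\min\{2,|w'(A-I_j)w|\}$. The second term is therefore at most
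$$
(2\pi)^{j/2}\min\{2,\E|N'(A-I_j)N|\},\qquad N\sim\cN_j(0,I_j).
$$
If $\lambda_1,\ldots,\lambda_j$ are the eigenvalues of $A-I_j$, then the last expectation equals $\E|\sum_r\lambda_rN_r^2|$, which is at most $\sum_r|\lambda_r|\le\sqrt j\,\|A-I_j\|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_pdf}]
At $y=0$, Lemma \ref{lem_moment} reads
\begin{equation}
\label{eq_zero}
\E[f_n(0)^j]=(2\pi)^{-j/2}\,\E V^{-j}\;\E(\det A_{n,j})^{-1/2}=b_j(1+\delta_{n,j}),
\end{equation}
which is the equality in \eqref{eq_main}. For the inequality we may assume that $\delta_{n,j}<\infty$. Apply Lemma \ref{lem_normal} to $\sigma^{-2}A_{n,j}$, rescale by $\sigma V$, and take expectations. This gives
\begin{equation}
\label{eq_joint}
\E\sup_{u\in\R^j}\big|\phi_{V^2A_{n,j}}(u)-\phi_{\sigma^2V^2I_j}(u)\big|\le b_j(\delta_{n,j}+\rho_{n,j}).
\end{equation}
Since $\phi_{\sigma^2V^2I_j}(y\one_j)=\phi_{\sigma^2V^2}(y)^j$, the inequality follows from Lemma \ref{lem_moment}.

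Clearly (ii) implies (i), and (i) with $y=0$ and $j=k$ implies (iii). Finally, $\delta_{n,j}$ does not depend on $V$, and \eqref{eq_zero} with $V=1$ shows that $1+\delta_{n,j}$ is the $j$th moment of $(2\pi\sigma^2)^{1/2}f_n(0)$. By Jensen's inequality, $1+\delta_{n,j}\le(1+\delta_{n,k})^{j/k}$. Hence (iii) gives $\limsup_n\delta_{n,j}\le0$ for all $j\le k$, and (ii) follows from \eqref{eq_main}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_pdf}]
For $s,t\ge0$ and $k\ge2$, we have $|s-t|^k\le(s-t)(s^{k-1}-t^{k-1})$. Taking $s=f_n(y)$ and $t=\phi_{\sigma^2}(y)\le(2\pi\sigma^2)^{-1/2}$, we obtain for all large $n$
$$
\E|f_n(y)-t|^k\le\Delta_{n,k}(y)-t\,\Delta_{n,k-1}(y)-t^{k-1}\Delta_{n,1}(y).
$$
The right-hand side tends to $0$ uniformly in $y$. Jensen's inequality covers $p<k$.
\end{proof}

\begin{remark}
The density of $X_n$ was used only for the nonsingularity of $A_{n,j}$ and for the slab estimate. When $d_n\ge3$, both hold for any law with a bounded density on a sphere centered at $0$, because a coordinate of a uniform point on that sphere has a bounded density. Thus Theorem \ref{thm_pdf} also applies to such laws when they satisfy \eqref{eq_integrable}. This is the setting of the Bingham examples in BR.
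\end{remark}

\section{The cumulative distribution function of $Y_n|\Xi_n$}
\label{sec_cdf}

\subsection{Convergence properties of the distribution function}

We return to the assumptions of Section \ref{sec_weak}. No density, no form of (C.3), and no integrability condition on $\varphi_{X_n}$ or $V$ is needed. Let $\mu_n$ be the law of $Y_n|\Xi_n$, and let $\gamma_v=\cN_1(0,\sigma^2v^2)$. Suprema over $B$ are taken over all Borel subsets of $\R$.

\begin{theorem}
\label{thm_cdf}
For every $j\ge1$,
$$
\sup_B\big|\E[\mu_n(B)^j]-\E[\gamma_V(B)^j]\big|\le\tau_{n,j}\to0 .
$$
If $V=1$, then also $\sup_B\E|\mu_n(B)-\gamma_1(B)|^p\to0$ for every $p>0$.
\end{theorem}

The sets $B=(-\infty,y]$ give BR's Theorem 5.1 and Corollary 5.2. The following is a counterpart of the Lipschitz estimate in their Theorem 5.3.

\begin{corollary}
\label{cor_lipschitz}
Under the assumptions of Theorem \ref{thm_pdf}, for $a<y$, $B=(a,y]$, and $j\le k$,
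$$
\big|\E[\mu_n(B)^j]-\E[\gamma_V(B)^j]\big|\le b_j\,(y-a)^j\,(\delta_{n,j}+\rho_{n,j}).
$$
\end{corollary}

\subsection{Proofs}

\begin{proof}[Proof of Theorem \ref{thm_cdf}]
By (a) and (b),
\begin{equation}
\label{eq_sets}
\E[\mu_n(B)^j]-\E[\gamma_V(B)^j]=\E\big[\cN_j(0,V^2A_{n,j})(B^j)-\cN_j(0,\sigma^2V^2I_j)(B^j)\big].
\end{equation}
Scaling two laws by the same factor does not increase $\TV$, so the right-hand side is at most $\tau_{n,j}$ in absolute value. The second assertion for $p=2$ follows from \eqref{eq_weak} with $k=l=1$ and $g$ the indicator of $B$. It extends to $p<2$ by Jensen's inequality, and to $p>2$ because $|\mu_n(B)-\gamma_1(B)|\le1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_lipschitz}]
The cube $B^j$ has volume $(y-a)^j$. Apply \eqref{eq_joint} to \eqref{eq_sets}.
\end{proof}

\section{Examples concerning (C.3) and (C.3$^*$)}
\label{sec_examples}

The first two examples satisfy all the hypotheses of BR's Theorem 4.3 but not its conclusion. In both, $\sigma=1$, $V=1$, $d_n=n+k$, and $G_n\sim\cN_{d_n}(0,I_{d_n})$ is independent of the other variables. The law of $X_n$ is a finite mixture of nonsingular normal laws, so it has a smooth positive density and satisfies \eqref{eq_integrable}.

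\begin{example}
\label{ex_origin}
Let $X_n=R_nG_n/\sqrt{d_n}$, where $R_n=1/(n+1)$ with probability $1/n$ and $R_n=1$ otherwise. We have $R_n\le1$, $R_n\cip1$, $\E(\|G_n\|^2/d_n-1)^2=2/d_n$, and $\E[(X_{n,1}'X_{n,2})^2]\le1/d_n$. Hence (C.1) and (C.2) hold, even in mean square.

Put $S_n=\|\Xi_n\|/\sqrt{d_n}$. Given $\Xi_n$ and $R_n$, the law of $Y_n$ is $\cN_1(0,R_n^2S_n^2)$. Since $\E R_n^{-1}=2$, it follows that $f_n(0)=2\phi_1(0)/S_n$. For $j\le k$, the moment
$$
\E S_n^{-j}=(d_n/2)^{j/2}\,\Gamma\big((d_n-j)/2\big)\big/\Gamma(d_n/2)
$$
is finite and tends to $1$. Therefore
$$
\E[f_n(0)^j]\to2^j\phi_1(0)^j\ne\phi_1(0)^j,\qquad j=1,\ldots,k.
$$
By \eqref{eq_zero}, $\E(\det A_{n,k})^{-1/2}=2^k\,\E S_n^{-k}$, so (C.3) holds for every $n_0$, with a bound independent of $n_0$. Thus BR's Theorems 4.3 and 4.5 fail as stated. So does their Corollary 4.4 for $k\ge2$, since $f_n(0)\cip2\phi_1(0)$.

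The step of their proof that fails here is the passage from $A_{n,k}\cip\sigma^2I_k$ to convergence of the expectation of an unbounded function of $A_{n,k}$. Indeed, their Example 6.1 treats (C.3$^*$) as a consequence of (C.1) and (C.2).
\end{example}

\begin{example}
The failure is not confined to $y=0$. Write $d=d_n$, and let $X_n=U_n+d^{-6}G_n$, where $U_n$ is uniform on the $d$ standard basis vectors. Conditions (C.1) and (C.2) are immediate. With $s=d^{-6}\|\Xi_n\|$ and $\Xi_n=(\xi_1,\ldots,\xi_d)'$,
$$
f_n(y)=d^{-1}\sum_{i=1}^d\phi_{s^2}(y-\xi_i).
$$
Since $f_n(0)\le1/s$, \eqref{eq_zero} shows that $\E(\det A_{n,j})^{-1/2}<\infty$ for all $n$ and $j\le k$.

Fix $y$. With probability tending to $1$, we have $s\le d^{-5}$ and $\min_i|y-\xi_i|\ge d^{-2}$. On that event, the inequality $\phi_{s^2}(t)\le s/t^2$ gives $f_n(y)\le1/d$. So $f_n(y)\cip0$. On the other hand, Lemma \ref{lem_moment} and Fatou's lemma give $\liminf_n\E f_n(y)\ge\phi_1(y)>0$. No subsequence of $f_n(y)$ is therefore uniformly integrable, and $\E[f_n(y)^j]\to\infty$ for every $y$ and every $j\ge2$.
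\end{example}

The next two examples show that (C.3$^*$) holds for the normal distributions considered in BR, and for their balls and cubes of nonrandom size.

\begin{example}
Let $X_n\sim\cN_{d_n}(0,\Sigma_n)$, with $\Sigma_n$ positive definite, $\tr\Sigma_n\to\sigma^2$, and $\tr\Sigma_n^2\to0$. By \eqref{eq_zero} with $V=1$, $\E(\det A_{n,k})^{-1/2}=\E Q^{-k/2}$, where $Q=Z_n'\Sigma_nZ_n$. Let $\lambda$ be the largest eigenvalue of $\Sigma_n$, so that $\nu=\lambda^{-1}\tr\Sigma_n\to\infty$. Concavity of the logarithm gives
$$
\E e^{-tQ}=\det(I_{d_n}+2t\Sigma_n)^{-1/2}\le(1+2t\lambda)^{-\nu/2},\qquad t>0.
$$
Integrate against $t^{k/2-1}/\Gamma(k/2)$ for an upper bound, and use Jensen's inequality for a lower bound. For $\nu>k$ we obtain
$$
(\tr\Sigma_n)^{-k/2}\le\E Q^{-k/2}\le(2\lambda)^{-k/2}\,\Gamma\big((\nu-k)/2\big)\big/\Gamma(\nu/2).
$$
Both bounds tend to $\sigma^{-k}$, so (C.3$^*$) holds.
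\end{example}

\begin{example}
Suppose, in addition to (C.1) and (C.2), that $\|X_n\|\le C$ and that the density of $X_n$ is at most $(C\sqrt{d})^{d}$, where $d=d_n$ and $C$ is a constant. A similar density bound is used for uniform integrability by \citet[Condition (t2)]{Leeb}. These bounds hold for the uniform distributions on centered balls of radius $r_n\to\sigma$, and on centered cubes of nonrandom side $L_n$ with $d_nL_n^2\to12\sigma^2$.

The unit ball in $\R^r$ has volume at most $(2\pi e/r)^{r/2}$. So, for a subspace $H$ of dimension $m<k$,
$$
\P\big(\dist(X_n,H)\le t\big)\le(C\sqrt d)^d\,(2C)^m\Big(\frac{2\pi e}{d-m}\Big)^{(d-m)/2}t^{d-m}\le(C_1t)^{d-m},
$$
where $C_1$ depends only on $C$ and $k$. For $d\ge k+2$ this gives $\E\dist(X_n,H)^{-2}\le3C_1^2$. Now $\det A_{n,k}$ is the product of the squared distances from each $X_{n,r}$ to the span of its predecessors. Successive conditioning yields $\E(\det A_{n,k})^{-1}\le(3C_1^2)^k$. Hence $(\det A_{n,k})^{-1/2}$ is uniformly integrable for large $n$, and (C.3$^*$) follows from \eqref{eq_gram}.
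\end{example}

\section{Concluding remarks and open problems}
\label{sec_conclusion}

Each of the three limit theorems reduces to a comparison of $\cN_j(0,A_{n,j})$ with $\cN_j(0,\sigma^2I_j)$. For laws and distribution functions the comparison is in total variation, which is bounded, so (C.1) and (C.2) suffice. For densities it is in the supremum norm, and Lemma \ref{lem_normal} shows that the only further quantity to control is $\E(\det A_{n,j})^{-1/2}$.

We have not treated the variants, described in remarks in BR, in which $\|X_n\|$ has a random limit. BR also ask how fast $k$ may grow with $d_n$. Since \eqref{eq_main} is valid whenever $k<d_n$, one approach to that question is to estimate $\delta_{n,k}$ and $\rho_{n,k}$ for growing $k$ in specific families of distributions.

\end{document}
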